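# Linear-quadratic Gaussian Games with Observed Actions: A Counterexample to the Hambly–Xu–Yang Equilibrium Theorem and a Short Derivation of Its Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player linear-quadratic Gaussian games in which each player has a private noisy signal and sees the opponent's past actions. The main theorem of Hambly, Xu and Yang asserts that the full-information feedback gains, applied to the private state estimates, form a Nash equilibrium. We show that this is false as stated. Under its own hypotheses it fails whenever there are at least two periods and both controls have dimension at least that of the state. Its formulas do solve the Bellman recursion used in the original proof, in which each player treats both estimation errors as independent of his information. We give a short proof of this in all dimensions. When past estimates are shared, we also characterize the feedback equilibria that are linear in the common prediction and the private innovation.

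## 1 Introduction

A player with private information about a controlled state must estimate both the state and the opponent's estimate of it. The second task is the harder one, because observed actions make the two estimates depend on common data.

The difficulty is manageable when information is shared with a delay. Başar [B] solved linear-quadratic Gaussian games with one-step delayed sharing of observations, under conditions on the coefficients. Gupta, Nayyar, Langbort and Başar [GNLB] developed a backward induction for games in which beliefs given the common information do not depend on the strategies. Pachter [P] considered zero-sum games in which only the controls are shared.

Hambly, Xu and Yang [HXY] study non-zero-sum games with shared controls. They propose a filter that corrects each estimate using the opponent's action, and deduce an explicit equilibrium, their Theorem 3.4. Their argument takes a player's expectation of the opponent's estimate to be his own estimate. Guan, Shames and Summers [GSS] impose such *self-projecting* beliefs in a different model, as an explicit assumption of bounded rationality, and we borrow their term.

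A related issue is known in sensor fusion. When actions reveal estimates, the correction in [HXY] is the formula of Bar-Shalom and Campo [BC]. That formula is not in general a conditional mean [CSB]. The exact rule, which goes back to Chong [C], accounts for the common prior.

**Our Contributions.** Our aim was a simpler proof of [HXY, Theorem 3.4] at full strength. No such proof exists, because the statement is false. Under the hypotheses of that theorem we prove the following instead.

- Its gains, value functions and uniqueness assertion hold for the self-projecting Bellman recursion, in all dimensions (Theorem 3.2). This is the recursion that the original proof solves. One orthogonality relation, Lemma 2.4, replaces the trace calculations of [HXY, Appendix A].
- In the game itself, these gains are never an equilibrium if there are at least two periods and both control dimensions are at least the state dimension (Theorem 3.3). Section 5 also gives a counterexample with smaller control dimensions.
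- If policy matrices are commonly known, the benefit of deviating to another linear policy is bounded independently of the initial estimate (Proposition 3.5).
- If past estimates are shared, an exact equilibrium is obtained whenever one further linear system per period is solvable (Theorem 4.1).

The exact filter and Theorem 4.1 are specializations of the ideas in [C], [B] and [GNLB], proved here directly. We know of no earlier counterexample to the theorem and no earlier simplification of its derivation.

## 2 Problem Set-up

The players are $P$ and $E$, and $j$ always denotes the opponent of $i$. We write $|v|_M^2=v^\top Mv$. The state $x_t\in\mathbb R^n$ follows
$$x_{t+1}=A_tx_t+B_t^Pu_t^P+B_t^Eu_t^E+\Gamma_tw_t,\qquad 0\le t\le T-1,$$
with controls $u_t^P\in\mathbb R^m$ and $u_t^E\in\mathbb R^k$.

**Information Structure.** Player $i$ receives
$$\hat x_0^i=x_0+e_0^i,\qquad z_t^i=H_t^ix_t+w_t^i\quad(t\ge1).$$
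The noises $e_0^i,w_t,w_t^i$ are independent centred Gaussian vectors with covariances $W_0^i,W,G^i$. As in [HXY, (2.16)–(2.19)], player $i$ treats $\hat x_0^i$ as given and sets $x_0=\hat x_0^i-e_0^i$. We denote his expectation by $\mathbb E^i$. His information $\mathcal H_t^i$ consists of $\hat x_0^i$, his signals up to time $t$, and both players' controls at times $0,\dots,t-1$. Gaussian conditional means are taken in their linear versions.

A *linear policy* has the form
$$u_t^i=F_t^i\,\mathbb E^i[x_t\mid\mathcal H_t^i].\tag{2.1}$$
The matrices $F_t^i$ must be *admissible*, meaning of full rank. Each player knows the opponent's matrices and uses them to interpret the observed actions.

**Cost Function.** Player $i$ minimizes $J^i=\mathbb E^i[C_0^i]$, where
$$C_t^i=|x_T|^2_{Q_T^i}+\sum_{s=t}^{T-1}\big(|x_s|^2_{Q_s^i}+|u_s^i|^2_{R_s^i}\big).$$
A pair of linear policies is a Nash equilibrium if neither player can lower his cost by choosing other admissible matrices.

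**Assumption 2.1 (Parameters and Noise).** The matrices $W$, $G^i$, $\Gamma_tW\Gamma_t^\top$, $R_t^i$ and $W_0^P+W_0^E$ are positive definite. Each $Q_t^i$ is positive semi-definite, and each $H_t^i$ has rank $n$.

This is [HXY, Assumption 2.1], with $\Gamma_t$ indexed by $0\le t\le T-1$. We have made explicit the condition on $W_0^P+W_0^E$, a matrix which their filter inverts.

### 2.1 Sufficient Statistics

We use the standard Gaussian update. Let $\xi\sim\mathcal N(0,S)$ and $v\sim\mathcal N(0,G)$ be independent, with $S,G\succ0$. Given $\nu=H\xi+v$, the law of $\xi$ is $\mathcal N(K\nu,\Sigma)$, where
$$\Sigma^{-1}=S^{-1}+H^\top G^{-1}H,\qquad K=\Sigma H^\top G^{-1}=SH^\top(HSH^\top+G)^{-1}.\tag{2.2}$$
In particular, $I-KH=\Sigma S^{-1}$.

For two players, start from
$$x_0^+=\hat x_0^P+W_0^P(W_0^P+W_0^E)^{-1}(\hat x_0^E-\hat x_0^P),\qquad \Sigma_0^+=W_0^P(W_0^P+W_0^E)^{-1}W_0^E.$$
Both expressions are unchanged when $P$ and $E$ are exchanged. For $t\ge1$, define the common prediction and its covariance by
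$$\mu_t=A_{t-1}x_{t-1}^++B^P_{t-1}u^P_{t-1}+B^E_{t-1}u^E_{t-1},\qquad S_t=A_{t-1}\Sigma_{t-1}^+A_{t-1}^\top+\Gamma_{t-1}W\Gamma_{t-1}^\top .$$
Let $\Sigma_t^i,K_t^i$ be given by (2.2) for $(S_t,H_t^i,G^i)$, and put $\Lambda_t^i=K_t^iH_t^i$. The private estimates are
$$\hat x_t^i=\mu_t+\eta_t^i,\qquad \eta_t^i=K_t^i(z_t^i-H_t^i\mu_t).\tag{2.3}$$
They are pooled by
$$(\Sigma_t^+)^{-1}=(\Sigma_t^P)^{-1}+(\Sigma_t^E)^{-1}-S_t^{-1},\qquad x_t^+=\mu_t+\Sigma_t^+\sum_{i=P,E}(\Sigma_t^i)^{-1}\eta_t^i.\tag{2.4}$$
For $t\ge1$, let $\mathcal G_t$ be generated by both initial estimates and both players' signals before time $t$.

**Theorem 2.2 (Sufficient Statistics).** *Let Assumption 2.1 hold, let the controls be adapted, and let $t\ge1$. Suppose that both players know $\hat x_s^P,\hat x_s^E$, $s<t$, at time $t$. Then the following hold for either player.*

1. *The vector $(x_t-\mu_t,\eta_t^P,\eta_t^E)$ is centred Gaussian and independent of $\mathcal G_t$. Its law does not depend on the controls, and $\operatorname{Cov}(\eta_t^i)\succ0$.*
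2. *Given $\mathcal H_t^i$, the state has law $\mathcal N(\hat x_t^i,\Sigma_t^i)$, and*
$$\mathbb E^i[\hat x_t^j\mid\mathcal H_t^i]=\mu_t+\Lambda_t^j\eta_t^i=\hat x_t^i-(I-\Lambda_t^j)\eta_t^i.\tag{2.5}$$

*The hypothesis on past estimates holds for all $t$ if $m,k\ge n$ and both players use linear policies.*

**Remark 2.3.** According to [HXY, (2.22)], the left side of (2.5) equals $\hat x_t^i$. That is correct at $t=0$. Under the hypotheses above it fails almost surely for $t\ge1$, since $I-\Lambda_t^j$ is invertible. The error is the passage from (2.36) to (2.37) in [HXY], which treats the difference of the estimation errors as independent of $\mathcal H_t^i$.

*Proof of Theorem 2.2.* Controls before time $t$ are $\mathcal G_t$-measurable. We show by induction that $x_{t-1}$ has law $\mathcal N(x_{t-1}^+,\Sigma_{t-1}^+)$ given $\mathcal G_t$. For $t=1$, condition $e_0^i$ on $e_0^j-e_0^i$.

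If the assertion holds at $t$, then $\xi_t=x_t-\mu_t$ is $\mathcal N(0,S_t)$ and independent of $\mathcal G_t$. Applying (2.2) to both signals together gives (2.4), which completes the induction. Part 1 follows from $\eta_t^i=\Lambda_t^i\xi_t+K_t^iw_t^i$, since $K_t^i$ has rank $n$.

Applying (2.2) to $z_t^i$ alone gives part 2 with $\mathcal G_t\vee\sigma(z_t^i)$ in place of $\mathcal H_t^i$. This $\sigma$-field contains $\mathcal H_t^i$, and by hypothesis $\mu_t$ and $\eta_t^i$ are $\mathcal H_t^i$-measurable. Part 2 follows.

Finally, let $m,k\ge n$ and let the policies be linear. If the hypothesis holds at $t$, as it does vacuously at $0$, then $u_t^i=F_t^i\hat x_t^i$ with $F_t^i$ injective. So it holds at $t+1$. ∎

### 2.2 Self-projecting Beliefs and the Tower Identity

We now describe the one-step law used in [HXY], for arbitrary $m,k,n$. It involves matrices $\widehat\Sigma_t^i$ and $\widetilde\Sigma_t^{ij}$, starting from $W_0^i$ and $0$. We generate them by two orthogonal projections.

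Let $(\epsilon^P,\epsilon^E)$ be centred Gaussian and independent of $w_t,w_{t+1}^P,w_{t+1}^E$, with
$$\operatorname{Cov}(\epsilon^i)=\widehat\Sigma_t^i,\qquad \operatorname{Cov}(\epsilon^i,\epsilon^j)=\widetilde\Sigma_t^{ij}.$$
Write $\widehat{\mathbb E}$ for expectation over these variables, and set
$$\delta=\epsilon^j-\epsilon^i,\qquad \epsilon^+=\epsilon^i-\widehat{\mathbb E}[\epsilon^i\mid\delta],\qquad \zeta=\Gamma_tw_t-A_t\epsilon^+,$$
$$\nu^i=H_{t+1}^i\zeta+w_{t+1}^i,\qquad \epsilon^i_{\rm new}=\widehat{\mathbb E}[\zeta\mid\nu^i]-\zeta=\widehat K^i\nu^i-\zeta .$$
The vector $\epsilon^+$ is the same for both players, because their errors differ by $\delta$. The matrices at time $t+1$ are defined as the covariance blocks of $(\epsilon_{\rm new}^P,\epsilon_{\rm new}^E)$.

These are the matrices of [HXY, (2.21)]. Indeed, put $D_t=\operatorname{Cov}(\delta)$ and $\Pi=(\widehat\Sigma_t^i-\widetilde\Sigma_t^{ij})D_t^{-1}$. Then $\epsilon^+=\epsilon^i+\Pi\delta$, and
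$$\widehat\Sigma_t^i-\Pi D_t\Pi^\top=\operatorname{Cov}(\epsilon^+)=\operatorname{Cov}(\epsilon^+,\epsilon^j)=\widetilde\Sigma_t^{ij}+\Pi(\widehat\Sigma_t^j-\widetilde\Sigma_t^{ij}).$$
The two ends are their (2.21c) and (2.21j). The definitions of $\zeta$, $\widehat K^i$ and $\epsilon^i_{\rm new}$ then give their (2.21e), (2.21f), (2.21h) and (2.21i). The inverses exist because $D_0\succ0$ and $D_{t+1}\succeq\widehat K^iG^i(\widehat K^i)^\top\succ0$.

A *self-projecting* player $i$ with estimate $y$ takes the state to be $x=y-\epsilon^i$ and the opponent's estimate to be $y+\delta$, whatever his history. If he plays $u$ against $F_t^j$, the next state and his next estimate are
$$x'=A_tx+B_t^iu+B_t^jF_t^j(y+\delta)+\Gamma_tw_t,\qquad y'=x'+\epsilon_{\rm new}^i.$$
Substitution gives
$$y'=(A_t+B_t^jF_t^j)y+B_t^iu+(A_t\Pi+B_t^jF_t^j)\delta+\widehat K^i\nu^i.\tag{2.6}$$
This is the transition used in the proof of [HXY, Theorem 3.4], with its terms regrouped. Denote the random part of $x'$ by
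$$\rho_t^i=B_t^jF_t^j\epsilon^j-(A_t+B_t^jF_t^j)\epsilon^i+\Gamma_tw_t.$$

**Lemma 2.4 (Tower Identity).** *Under Assumption 2.1, for every symmetric $U$,*
$$\widehat{\mathbb E}|y'|_U^2+\operatorname{Tr}(U\widehat\Sigma_{t+1}^i)=\widehat{\mathbb E}|x'|_U^2=|(A_t+B_t^jF_t^j)y+B_t^iu|_U^2+\widehat{\mathbb E}|\rho_t^i|_U^2 .$$

*Proof.* The residual $\epsilon^i_{\rm new}$ is centred and orthogonal to $\nu^i$. It is also orthogonal to $\delta$, because $\epsilon^+$, $w_t$ and $w_{t+1}^i$ are. By (2.6) it is orthogonal to $y'$, which gives the first equality. The second holds because $\rho_t^i$ is centred. ∎

This is the identity verified in [HXY, Appendix A]. It concerns $\widehat{\mathbb E}$, which by Remark 2.3 is not in general conditional expectation given $\mathcal H_t^i$.

## 3 Equilibrium Solution

For a pair $F=(F^P,F^E)$, put $\bar A_t=A_t+B_t^PF_t^P+B_t^EF_t^E$ and
$$U_T^i=Q_T^i,\qquad U_t^i=Q_t^i+(F_t^i)^\top R_t^iF_t^i+\bar A_t^\top U_{t+1}^i\bar A_t.\tag{3.1}$$
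Let $M_t^i=R_t^i+(B_t^i)^\top U_{t+1}^iB_t^i$, which is positive definite. The equilibrium equations of the full-information game [BO] are
$$M_t^iF_t^i+(B_t^i)^\top U_{t+1}^i(A_t+B_t^jF_t^j)=0,\qquad i=P,E,\quad 0\le t\le T-1.\tag{3.2}$$

**Assumption 3.1** ([HXY, Assumption 3.2])**.** The system (3.1)–(3.2) has exactly one admissible solution $F^*$. We denote the associated matrices by $U_t^{i*}$.

Under Assumptions 2.1 and 3.1, [HXY, Theorem 3.4] asserts that $F^*$ is the unique Nash equilibrium in linear policies. It also asserts that player $i$'s value at estimate $y$ is $|y|^2_{U_t^{i*}}+c_t^i$. Here $c_T^i=\operatorname{Tr}(Q_T^i\widehat\Sigma_T^i)$ and, with $F=F^*$,
$$c_t^i=c_{t+1}^i+\operatorname{Tr}(Q_t^i\widehat\Sigma_t^i)-\operatorname{Tr}(U_{t+1}^i\widehat\Sigma_{t+1}^i)+\widehat{\mathbb E}|\rho_t^i|^2_{U_{t+1}^i}.\tag{3.3}$$
In [HXY] the last term is expanded into four traces.

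### 3.1 Dynamic Programming under Self-projecting Beliefs

Against fixed matrices $F^j$, define $V_T^i(y)=|y|^2_{Q_T^i}+c_T^i$ and
$$V_t^i(y)=\min_u\ \widehat{\mathbb E}\Big[|x|^2_{Q_t^i}+|u|^2_{R_t^i}+V_{t+1}^i(y')\Big].\tag{3.4}$$

**Theorem 3.2 (Solution of the Self-projecting Recursion).** *Let Assumptions 2.1 and 3.1 hold, with $m,k,n,T$ arbitrary. Then $F^*$ is the unique admissible pair for which $u=F_t^iy$ attains the minimum in (3.4) for all $i,t,y$. For this pair, $V_t^i(y)=|y|^2_{U_t^{i*}}+c_t^i$.*

*Proof.* Fix an admissible $F$ and suppose that $V_{t+1}^i(y)=|y|^2_{U_{t+1}^i}+c_{t+1}^i$, as holds when $t+1=T$. By Lemma 2.4, the expression minimized in (3.4) equals
$$|y|^2_{Q_t^i}+|u|^2_{R_t^i}+|(A_t+B_t^jF_t^j)y+B_t^iu|^2_{U_{t+1}^i}+c_t^i.\tag{3.5}$$
This is strictly convex in $u$. Its minimizer is $F_t^iy$ for every $y$ exactly when (3.2) holds, and the minimum is then $|y|^2_{U_t^i}+c_t^i$. By backward induction, $F$ has the stated property exactly when it solves (3.1)–(3.2). Assumption 3.1 finishes the proof. ∎

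### 3.2 Nash Equilibrium

Self-projecting beliefs about the state and the opponent's estimate are correct at time $0$. Hence $F^*$ is the unique Nash equilibrium for all initial estimates when $T=1$. This does not extend to longer games.

**Theorem 3.3 (Failure of the Equilibrium Property).** *Let Assumptions 2.1 and 3.1 hold, with $m,k\ge n$ and $T\ge2$. Then $F^*$ is not a Nash equilibrium. Either player, whatever his initial estimate, can strictly lower his cost by replacing $F_{T-1}^{i*}$ with another admissible matrix.*

**Remark 3.4.** The deviation affects only the last move, to which the opponent cannot respond. It therefore involves no signalling, and it does not matter whether the opponent is told about it.

*Proof of Theorem 3.3.* We work at time $T-1\ge1$, omit this index and the stars, and write $U^i=Q_T^i$. Put
$$X=(B^i)^\top U^iB^jF^j(I-\Lambda^j).$$
By Theorem 2.2 and (3.2),
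$$\mathbb E^i\big[R^iu^i+(B^i)^\top U^ix_T\mid\mathcal H^i\big]=(B^i)^\top U^iB^jF^j\big(\mathbb E^i[\hat x^j\mid\mathcal H^i]-\hat x^i\big)=-X\eta^i.$$
Replace $F^i$ by $F^i+hX$, which is admissible for small $h>0$. The cost changes by
$$-2h\,\mathbb E^i\big[(X\hat x^i)^\top X\eta^i\big]+O(h^2)=-2h\,\mathbb E^i|X\eta^i|^2+O(h^2),$$
since $\hat x^i=\mu+\eta^i$ and $\eta^i$ is centred and independent of $\mu$. As $\operatorname{Cov}(\eta^i)\succ0$, it remains to show that $X\ne0$.

The factor $I-\Lambda^j$ is invertible. The factor $(B^i)^\top U^i$ is injective, because (3.2) forces its rank to be at least $\operatorname{rank}F^i=n$. Finally, (3.2) for player $j$ reads $R^jF^j=-(B^j)^\top U^j\bar A$. Hence
$$0\ne(F^j)^\top R^jF^j=-(B^jF^j)^\top U^j\bar A,$$
so $B^jF^j\neq0$. Thus $X\ne0$. ∎

A weaker property of $F^*$ holds in the original game in all dimensions.

**Proposition 3.5 (Bounded Benefit from Deviation).** *Let Assumptions 2.1 and 3.1 hold. For every commonly known pair $F$ of linear policies,*
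$$J^i=|\hat x_0^i|^2_{U_0^i}+\gamma^i(F),$$
*where $\gamma^i(F)\ge0$ does not depend on $\hat x_0^i$. Against $F^{j*}$, no commonly known linear policy improves on $F^{i*}$ by more than $\gamma^i(F^*)$.*

*Proof.* Let $\omega$ list all the noises. We claim that each error $e_t^i=\mathbb E^i[x_t\mid\mathcal H_t^i]-x_t$ is a fixed linear function of $\omega$. Suppose this holds before time $t$. Each state $x_s$ is a linear function of $\hat x_0^i$ and the earlier controls, plus a linear function of $\omega$. The same is then true of $z_s^i$ for $s\le t$, and of $u_s^j=F_s^j(x_s+e_s^j)$ for $s<t$.

Subtracting the known parts in chronological order shows that $\mathcal H_t^i$ is generated by $\hat x_0^i$ and $Y\omega$ for a fixed matrix $Y$. Also $x_t$ is a known vector plus $Z\omega$ for a fixed $Z$. So $e_t^i=\mathbb E[Z\omega\mid Y\omega]-Z\omega$, which proves the claim.

The means of $x_t$ and $u_t^i$ therefore follow the noiseless closed loop started at $\hat x_0^i$, and their covariances do not depend on $\hat x_0^i$. This gives the formula for $J^i$. If $F^j=F^{j*}$, backward induction using the minimization of (3.5) gives $U_t^i\succeq U_t^{i*}$. Hence $J^i\ge|\hat x_0^i|^2_{U_0^{i*}}$, which is the second assertion. ∎

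## 4 A Setting with Shared Estimates

We now add the opponent's past estimates $\hat x_s^j$, $s<t$, to $\mathcal H_t^i$. The proof of Theorem 2.2 then applies to all adapted controls, in all dimensions. Since (2.5) treats $\mu_t$ and $\eta_t^i$ differently, we allow them different gains:
$$u_0^i=F_0^i\hat x_0^i,\qquad u_t^i=F_t^i\mu_t+L_t^i\eta_t^i\quad(t\ge1),\tag{4.1}$$
with $F$ admissible. The policies (2.1) are the case $L=F$.

Call a pair (4.1) a *feedback Nash equilibrium* if, from every time $t$, each player's policy minimizes $\mathbb E^i[C_t^i\mid\mathcal H_t^i]$ over all square-integrable adapted controls while the opponent keeps his policy. We require this for every value of $\hat x_0^i$ when $t=0$. When $t\ge1$, we require it for the game restarted from every value of $(\mu_t,\eta_t^i)$.

**Theorem 4.1 (Nash Equilibrium with Shared Estimates).** *Let Assumptions 2.1 and 3.1 hold, and let past estimates be shared. A pair (4.1) is a feedback Nash equilibrium if and only if $F=F^*$ and*
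$$M_t^iL_t^i+(B_t^i)^\top U_{t+1}^{i*}(A_t+B_t^jL_t^j\Lambda_t^j)=0,\qquad i=P,E,\quad1\le t\le T-1.\tag{4.2}$$
*In particular, there is exactly one such equilibrium if these linear systems are nonsingular.*

**Remark 4.2.** Suppose that all $F_0^{i*}$ and $L_t^i$ have rank $n$. Then the actions reveal the estimates, and sharing adds no information. The same holds after any commonly known change to another policy (4.1) with these ranks. The pair is therefore also an equilibrium within that class under the original information structure. Without sharing, we make no claim about concealed deviations.

*Proof of Theorem 4.1.* Suppose both players follow (4.1) from time $t\ge1$ onward. We claim that
$$\mathbb E^i[C_t^i\mid\mathcal G_t]=\mathbb E^i\big[|x_t|^2_{U_t^i}\mid\mathcal G_t\big]+\kappa_t^i,\tag{4.3}$$
where the constant $\kappa_t^i$ does not depend on earlier play. This is clear for $t=T$.

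For the inductive step, Theorem 2.2 shows that $(x_t,u_t^i,x_{t+1})$ equals $(\mu_t,F_t^i\mu_t,\bar A_t\mu_t)$ plus a centred vector of fixed law, independent of $\mathcal G_t$. By (3.1) and (4.3) at $t+1$, both conditional expectations in (4.3) equal $|\mu_t|^2_{U_t^i}$ up to constants. This proves the claim.

Now let player $i$ choose $u$ freely at time $t$ and follow (4.1) afterwards. Since $\mathcal H_t^i\subset\mathcal G_{t+1}$, (4.3) shows that he minimizes
$$|u|^2_{R_t^i}+\mathbb E^i\big[|x_{t+1}|^2_{U_{t+1}^i}\mid\mathcal H_t^i\big].$$
For $t\ge1$, by (2.5), the unique minimizer solves
$$M_t^iu+(B_t^i)^\top U_{t+1}^i\Big[(A_t+B_t^jF_t^j)\mu_t+(A_t+B_t^jL_t^j\Lambda_t^j)\eta_t^i\Big]=0.$$
It agrees with (4.1) for all $(\mu_t,\eta_t^i)$ exactly when (3.2) and (4.2) hold. At $t=0$ we have $\mathbb E^i[\hat x_0^j]=\hat x_0^i$, and the same comparison gives (3.2). This proves necessity.

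For sufficiency, take any deviation and replace its controls by (4.1) one period at a time, starting with the last. By the preceding paragraph, no replacement increases the cost. ∎

## 5 Numerical Example

**Set-up.** Take $n=m=k=1$ and $T=2$. For both players let
$$A_t=B_t^i=\Gamma_t=H_t^i=G^i=W_0^i=R_t^i=Q_2^i=1,\qquad W=\tfrac12,\qquad Q_0^i=Q_1^i=0.$$
The system (3.1)–(3.2) has the unique solution $F_1^{i*}=-\frac13$, $U_1^{i*}=\frac29$, $F_0^{i*}=-\frac2{13}$. Both assumptions therefore hold. With $\xi=x_1-\mu_1\sim\mathcal N(0,1)$,
$$\mu_1=\tfrac9{26}(\hat x_0^P+\hat x_0^E),\qquad \hat x_1^i=\mu_1+\tfrac12(\xi+w_1^i).$$
The filter of [HXY] produces these same estimates at time 1, so the example does not depend on which filter is used.

**A Profitable Deviation.** Let $\hat x_0^P=0$. Then $\mathbb E^P\mu_1^2=\frac{81}{338}$ and $\mathbb E^P(\hat x_1^P)^2=\frac{125}{169}$. Under $F^*$,
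$$u_1^P+x_2=\tfrac12\xi-\tfrac13w_1^P-\tfrac16w_1^E+w_1,$$
which has covariance $\frac1{12}$ with $\hat x_1^P$. Replacing $F_1^{P*}$ by $-\frac13+h$ thus changes $J^P$ by
$$\tfrac16h+\tfrac{250}{169}h^2 .$$
At $h=-\frac1{15}$ this equals $-\frac{23}{5070}<0$.

**The Value.** Formula (3.3) gives $c_0^P=\frac{178}{169}$. The actual cost of $F^*$ is
$$\tfrac29\,\mathbb E^P\mu_1^2+\tfrac{19}{18}=\tfrac{178}{169}+\tfrac1{18}.$$
So the asserted value is not the cost of the asserted equilibrium either.

**The Corrected Policy.** Equation (4.2) reads $2L_1^i+1+\frac12L_1^j=0$. The equilibrium of Theorem 4.1 is therefore
$$u_0^i=-\tfrac2{13}\hat x_0^i,\qquad u_1^i=-\tfrac13\mu_1-\tfrac25(\hat x_1^i-\mu_1),$$
and Remark 4.2 applies to it.

**Smaller Control Dimensions.** Append an independent second state coordinate with the same dynamics, signals and noise variances, but with no control and no cost. Then $m=k=1<n=2$, both assumptions still hold, and each $F_t^{i*}$ acquires a zero second entry. The same deviation remains profitable. Thus restricting [HXY, Theorem 3.4] to $m,k<n$ does not make it true.
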